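# The capture time of Cops and Drunk Robber games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cop and Drunk Robber game, cops pursue a visible robber who performs a random walk on a connected graph with $n$ vertices. Komarov and Winkler proved that one cop needs at most $n+o(n)$ turns in expectation. Simard, Desharnais and Laviolette asked for tight bounds on expected capture times, from which the number of searchers needed for a mission could be deduced. We show that, on every connected graph, a cop starting at distance $d$ needs $d\pm O(\sqrt{n\log n})$ turns in expectation. For fixed $\varepsilon>0$, large $n$, $2\le d\le n/2$ and $k\le n^{1/2-\varepsilon}$ cops starting together, the worst case over graphs with at most $n$ vertices is $d+\Theta_\varepsilon(\sqrt{d\log n}+\sqrt n/k)$. We deduce bounds on the number of cops needed to meet a deadline with a given probability. Finally, the largest expected capture time for one cop is $n-(3/\sqrt[3]4+o(1))n^{1/3}$. It becomes $n-(3/2+o(1))n^{1/3}$ if neither player may stand still.

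## 1. Introduction

The game of Cops and Robbers goes back to Quilliot [11] and to Nowakowski and Winkler [10]. Since Aigner and Fromme [1], most work has concerned the number of cops needed against a robber who plays perfectly. Kehagias and Prałat [7] studied a *drunk* robber, who walks at random. One cop always catches her, so the question becomes one of time. They answered it asymptotically on paths, cycles, regular trees and grids.

Komarov and Winkler [8] obtained the bound $n+o(n)$ on all connected graphs of order $n$. A lollipop graph shows that this is correct to first order. However, the bound does not improve when the players start close together or when more cops are available.

Simard, Desharnais and Laviolette [12] placed this game in a general model of Cops and Robbers games with randomness. They defined the least number of cops that capture the robber within $t$ turns with probability $p$, and left its behaviour open. They also pointed out that a tight bound on the expected capture time would tell how many searchers to send after a randomly moving object.

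Recently, Erde [5] and, independently, Geneson [6] proved the weak Meyniel conjecture. Erde shows that on a graph of diameter $D$, one cop intercepts a robber following any known random law with probability $\Omega(n^{-1/2})$ within $O(D\log n)$ turns. Repeating this with $k\le\sqrt n$ cops gives an expected capture time of $O(D\sqrt n\log n/k)$.

This paper shows that against a drunk robber the distance only needs to be paid once, and that the logarithmic factor is unnecessary. For fixed $\varepsilon>0$, a team of $k\le n^{1/2-\varepsilon}$ cops starting at distance $d$ needs at most
$$d+7\sqrt{d\log n}+O_\varepsilon(\sqrt n/k)$$
turns in expectation (Theorem 2.10). Both error terms have the right order for $2\le d\le n/2$ (Theorem 3.1). Corollary 2.11 draws the consequences for the number of cops, and Theorem 3.3 finds the second term in the bound of Komarov and Winkler.

Several ideas are borrowed. Walking to the robber's last position, controlling her displacement by the Varopoulos–Carne inequality, and then waiting for shortcuts is the plan of [8]. Moving along a conditioned copy of the robber's walk, measuring the cost by entropy, and adding cops greedily come from [5]. We add a sharp bound on the wait for a shortcut, and an interception that takes a bounded number of turns and can be repeated at once.

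Section 2 proves the general bounds for a class of reversible robbers. Section 3 determines the worst cases for the drunk robber, and Section 4 concludes.

## 2. A game against a balanced robber

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices, and logarithms are natural.

**Definition 2.1.** A *balanced robber* is a Markov chain $(X_s)_{s\ge0}$ on $V$ whose transition matrix $\phi$ satisfies:

1. $\phi(x,y)=0$ unless $y\in N[x]$;
2. $\pi(x)\phi(x,y)=\pi(y)\phi(y,x)$ for some weights $\pi:V\to[1,n]$.

The $k$ cops start at $u$, the robber starts at $v$, and $d=\operatorname{dist}(u,v)\ge1$. In each turn, every cop moves within his closed neighbourhood, and then the robber takes one step. The cops see her and may toss coins. We write $T$ for the first turn in which a cop shares her vertex, and $\operatorname{capt}_k(u,v)$ for the infimum of $\mathbb ET$ over the cops' strategies.

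**Example 2.2 (Cop and Drunk Robber game).** In [12] the robber moves uniformly on $N[x]$, so $\pi(x)=\deg x+1$. In [7, 8] she moves uniformly on $N(x)$, so $\pi(x)=\deg x$. By a *drunk robber* we mean either of these.

### 2.1. Strategies

We let both players continue after the capture. Let $C_s$ be the position of a cop once he has seen $X_s$ and moved, that is, in turn $s+1$. His *gap* at time $s$ is $\operatorname{dist}(C_s,X_s)$. He can have gap $d-1$ at time $0$, and gap $0$ at time $s$ implies $T\le s+1$.

A cop with gap at most $j$ at time $s$ can keep it at most $j$ by stepping towards the robber. He can also *trail* her at lag $j$, by walking to $X_s$ and copying her moves, so that $C_t=X_{t-j}$ for all $t\ge s+j$.

**Lemma 2.3.** *Let $M_t=\max_{s\le t}\operatorname{dist}(X_0,X_s)$. Then $T\ge d-M_d$ under any strategy. For $1\le t\le n$, $a>0$ and any event $F$,*
$$\mathbb P(M_t\ge a)\le 2n^{5/2}e^{-a^2/2t},\qquad \mathbb EM_t\le\sqrt{10t\log n},\qquad \mathbb E[M_t\mathbf 1_F]\le4\sqrt{t\log n}\,\mathbb P(F)+1 .$$

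*Proof.* If $T<d$, the capture occurs within distance $T$ of $u$ and within distance $M_d$ of $v$. This proves the first claim.

The Varopoulos–Carne inequality [3, 13] states that a reversible chain satisfies
$$\phi^s(x,y)\le2\sqrt{\pi(y)/\pi(x)}\;e^{-\operatorname{dist}(x,y)^2/2s}.$$
Summing over $s$ and $y$ gives the tail bound. Integrating it gives $\mathbb EM_t^2\le2t(1+\log(2n^{5/2}))\le10t\log n$. For the last bound, use the tail at $a=4\sqrt{t\log n}$ and $M_t\le n$. ∎

**Lemma 2.4.** *A cop with gap $g$ can reach a gap of at most $40\log n$ in expected time at most $g+7\sqrt{g\log n}$.*

*Proof.* While his gap $g_i$ exceeds $40\log n$, he spends $g_i$ steps walking to the vertex the robber now occupies. The next gap has conditional expectation at most $\sqrt{10g_i\log n}\le g_i/2$. The total expected time is therefore at most $g+2\sqrt{10g\log n}$. ∎

The next lemma turns the probability of a pattern into a bound on the wait for it.

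**Lemma 2.5.** *Let $\mathcal A\subseteq V^{m+1}$ and $q(x)=\mathbb P_x((X_0,\dots,X_m)\in\mathcal A)$. Let $\tau$ be the first $t\ge m$ with $(X_{t-m},\dots,X_t)\in\mathcal A$. Every stopping time $\sigma\le\tau$ satisfies $\mathbb E\sum_{s<\sigma}q(X_s)\le m$.*

*Proof.* By the Markov property, the left side is the expected number of $s<\sigma$ with $(X_s,\dots,X_{s+m})\in\mathcal A$. Any such $s$ lies in $[\tau-m,\tau-1]$. ∎

### 2.2. The game with one cop

Let $B_i(x)=\{y:\phi^i(x,y)>0\}$ and $f=\log\pi$. The following lemma says that the robber soon spends $j+1$ steps on a trip that needs only $j-1$. Its counting argument is in the spirit of the Moore bound for irregular graphs [2].

**Lemma 2.6.** *Let $j\ge2$ and suppose $|B_j(x)|\le\Gamma$ for all $x$. Let $\tau$ be the first $t\ge j+1$ with $X_t\in B_{j-1}(X_{t-j-1})$. From any starting vertex,*
$$\mathbb E\tau\le(j+1)\Gamma^{1/j}+\log n .$$
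*Within this expected time, a cop with gap at most $j$ can reach a gap of at most $j-2$.*

*Proof.* Fix $X_0=x$ and put $q(x)=\mathbb P_x(X_{j+1}\in B_{j-1}(x))$. For $1\le i\le j$, let $\alpha_i(y)=\phi(y,B_{i-1}(x))$, which is positive on $B_i(x)$ by reversibility. If $X_{i+1}\in B_{i-1}(x)$, then $X_{j+1}\in B_{j-1}(x)$. Hence $q(x)\ge\mathbb E_x\alpha_i(X_i)$ for each $i$.

Start from $x_j=z\in B_j(x)$ and, for $i=j,\dots,1$, draw $x_{i-1}$ from $\phi(x_i,\cdot)$ conditioned on $B_{i-1}(x)$. This walk ends at $x$, so
$$\sum\ \prod_{i=1}^j\frac{\phi(x_i,x_{i-1})}{\alpha_i(x_i)}=1,$$
where the sum is over the trajectories of positive probability from $x$ to $z$. Reversing these trajectories and summing over $z$ gives
$$\mathbb E_x\left[\frac{\pi(x)}{\pi(X_j)}\prod_{i=1}^j\frac1{\alpha_i(X_i)}\right]=|B_j(x)|\le\Gamma .$$
Two applications of Jensen's inequality now yield
$$j\log q(x)\ge\sum_{i=1}^j\mathbb E_x\log\alpha_i(X_i)\ge f(x)-\phi^jf(x)-\log\Gamma .$$

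Let $g=\frac1j\sum_{i=0}^{j-1}\phi^if$, which takes values in $[0,\log n]$. Since $e^y\ge1+y$, we have
$$\Gamma^{1/j}q\ge1+g-\phi g .$$
Evaluate this at $X_s$, sum over $s<\sigma=\min(\tau,t)$, and take expectations. By Lemma 2.5 and optional stopping,
$$(j+1)\Gamma^{1/j}\ge\mathbb E\sigma+g(X_0)-\mathbb Eg(X_\sigma)\ge\mathbb E\sigma-\log n .$$
Letting $t\to\infty$ proves the bound.

A cop trailing at lag $j$ has $C_{\tau-1}=X_{\tau-j-1}$, which is within distance $j-1$ of $X_\tau$. His next move gives a gap of at most $j-2$. ∎

**Theorem 2.7.** *For every connected graph, every balanced robber and every $k\ge1$,*
$$d-4\sqrt{d\log n}\le\operatorname{capt}_k(u,v)\le d+7\sqrt{d\log n}+3\sqrt n+O(n^{1/4}\log^2n).$$

In particular, the expected capture time is asymptotic to the distance whenever $d/\sqrt n\to\infty$.

*Proof.* The lower bound follows from Lemma 2.3. For the upper bound, one cop applies Lemma 2.4. He then applies Lemma 2.6 with $\Gamma=n$ for the even values $2\le j\le40\log n+2$, in decreasing order. The value $j=2$ costs $3\sqrt n+\log n$, and the others cost $O(n^{1/4}\log^2n)$ in total. ∎

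### 2.3. An interception result

Cops who trail the robber together all succeed on the same trajectories. To make use of a team, each cop must catch trajectories that the others miss.

**Definition 2.8.** Let $j=2r$. A *$j$-raid* is a deterministic rule giving legal positions $C_s=C_s(X_0,\dots,X_s)$ for $j\le s\le5r$, such that $C_j=X_0$ and the gap at time $5r$ is at most $j$. It *hits* the trajectory $(X_0,\dots,X_{5r})$ if $C_{5r}=X_{5r}$.

A cop with gap at most $j$ at time $0$ can carry out any $j$-raid, and he can begin another at time $5r$.

Fix $\varepsilon\in(0,1/2)$. Choose a finite set $J$ of even integers, depending only on $\varepsilon$, with
$$\min J\ge2/\varepsilon\qquad\text{and}\qquad\sum_{j\in J}1/j\ge10/\varepsilon .$$
We write $\|\cdot\|$ for total variation distance and $\mathbb P_\nu$ for the law of the robber when $X_0$ has law $\nu$.

**Proposition 2.9.** *Let $n\ge n_0(\varepsilon)$, and let $\nu$ satisfy $\|\nu\phi-\nu\|\le n^{-\varepsilon}$. Then some $j=2r\in J$ has the following property. For every $\mathcal D\subseteq V^{5r+1}$ with $\mathbb P_\nu(\mathcal D)\le n^{-\varepsilon}$, there is a $j$-raid such that*
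$$\mathbb P_\nu(\text{the trajectory is hit and lies outside }\mathcal D)\ge\frac1{20\sqrt n}.$$

The set $\mathcal D$ stands for the trajectories covered by other cops. The new cop first randomizes his position while staying close to the robber. We then compare his chances with those he would have if the two players exchanged places.

*Proof.* All $o(1)$ terms depend only on $n$ and $\varepsilon$. We use standard properties of the entropy $H$ and the divergence $\mathrm{KL}$ [4].

*Step 1: choosing the lag.* For bounded $s$, the laws of $(X_s,X_{s+i})$ and $(X_0,X_i)$ are within distance $sn^{-\varepsilon}$. They live on at most $n^2$ points, so Fano's inequality shows that their entropies differ by $o(1)$. The same applies to their marginals. Writing $h_i=H(X_i\mid X_0)$, we obtain
$$H(X_{s+i}\mid X_s)=h_i+o(1),\quad H(X_s)=H(X_0)+o(1),\quad \mathbb Ef(X_s)=\mathbb Ef(X_0)+o(1).\tag{1}$$
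By the Markov property, $h_{i+1}\ge H(X_{i+1}\mid X_1)=h_i-o(1)$. Since $0\le h_i\le\log n$, it follows that $\sum_{j\in J}(h_{j+1}-h_j)\le\log n+o(1)$. We can therefore fix $j=2r\in J$ with
$$j(h_{j+1}-h_j)\le(\varepsilon/10+o(1))\log n .\tag{2}$$

*Step 2: randomizing the cop.* The cop takes $C_{j+i}=Y_i$ for $0\le i\le j$, where $Y_0=X_0$. When $Y_i=y$ and $X_{j+i+1}=x$, he chooses $Y_{i+1}=y'$ with probability
$$\frac{\phi(y,y')\,\phi^j(y',x)}{\phi^{j+1}(y,x)} .$$
By induction, $(Y_0,\dots,Y_i,X_{j+i})$ has the law of $(X_0,\dots,X_i,X_{j+i})$. Indeed, the robber's step replaces the last factor $\phi^j(y,\cdot)$ of this law by $\phi^{j+1}(y,x)$, and the cop's step replaces that by $\phi(y,y')\phi^j(y',x)$. In particular, the rule is well defined and the gap stays at most $j$.

Put $R=(X_0,\dots,X_{2j})$, $X=X_{2j}$ and $Y=Y_j$. Given $R$, compare the law of $(Y_1,\dots,Y_j)$ with that of a free $\phi$-walk from $Y_0$. By (1), the expected divergence is
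$$\sum_{i=0}^{j-1}\mathbb E\log\frac{\phi^j(Y_{i+1},X_{j+i+1})}{\phi^{j+1}(Y_i,X_{j+i+1})}=j(h_{j+1}-h_j)+o(1).$$
Keeping only the endpoint $Y$ cannot increase the divergence, and $-\mathbb E\log\phi^j(Y_0,Y)=h_j$. Thus (2) gives
$$h_j-H(Y\mid R)\le(\varepsilon/10+o(1))\log n.\tag{3}$$

*Step 3: walks towards the cop usually avoid $\mathcal D$.* Given $(R,Y)$, let $Z=(Z_0,\dots,Z_j)$ be an auxiliary *bridge*, that is, a $\phi$-walk from $X$ conditioned to end at $Y$. The law of $(R,Z_1,\dots,Z_j)$ has density $\mathbb P(Y\mid R)/\phi^j(X,Y)$ with respect to $\mathbb P_\nu$. By reversibility and (1),
$$-\mathbb E\log\phi^j(X,Y)=-\mathbb E\log\phi^j(Y,X)+\mathbb Ef(X)-\mathbb Ef(Y)=h_j+o(1).$$
By (3), this law therefore has divergence at most $(\varepsilon/10+o(1))\log n$ from $\mathbb P_\nu$. The general inequality $Q(A)\log(1/P(A))\le\mathrm{KL}(Q\|P)+\log2$ gives
$$\mathbb P\big((R,Z_1,\dots,Z_r)\in\mathcal D\big)\le1/10+o(1).\tag{4}$$

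*Step 4: symmetry and weights.* Let $\mu$ and $\mu'$ be the laws of $X_j$ and $X_{2j}$. The law of $(X,Y)$ is $\rho(x,y)=\mu(y)\phi^j(y,x)$. Its divergence from $\mu'(x)\phi^j(x,y)$ equals
$$H(X)-H(Y)+\mathbb Ef(X)-\mathbb Ef(Y)=o(1).$$
By Pinsker's inequality and $\|\mu-\mu'\|=o(1)$, the law $\rho$ is within $o(1)$ of its transpose $\rho^{\mathsf T}(x,y)=\mu(x)\phi^j(x,y)$.

Under $\rho^{\mathsf T}$, the event $\phi^j(x,y)<\mu(y)/10$ has probability at most $1/10$. Next, a reversed bridge is a bridge, so $(Y,Z_r)$ has law
$$\mu(y)\phi^r(y,z)=\frac{\mu(y)\pi(z)}{\pi(y)}\,\phi^r(z,y).$$
As $\sum_{y,z}\phi^r(z,y)=n$, the fraction on the right is below $1/(10n)$ with probability at most $1/10$. Hence $\lambda=\phi^j(X,Y)\pi(Z_r)/\pi(Y)$ satisfies
$$\mathbb P\big(\lambda<1/(100n)\big)\le2/10+o(1).\tag{5}$$

*Step 5: a product inequality.* We use a version of the recursion of [12] that remembers the trajectory. For $\omega=(x_0,\dots,x_s)$ with $2j\le s\le5r$, let
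$$w(c,\omega)=\begin{cases}\mathbf 1[c=x_s\text{ and }\omega\notin\mathcal D],&s=5r,\\[2pt] \sum_{x'}\phi(x_s,x')\max_{c'\in N[c]}w(c',\omega x'),&s<5r.\end{cases}$$
After time $2j$, the cop moves to a maximizer if the maximum is positive, and steps towards the robber otherwise. Since $w(c,\omega)>0$ implies $\operatorname{dist}(c,x_s)\le2(5r-s)\le j$, his gap stays at most $j$. He hits a trajectory outside $\mathcal D$ with probability $\mathbb Ew(Y,R)$.

Let $\omega$ and $\omega'$ have the same length and end at $x$ and $y$. Let $\Pi(\omega,\omega')$ be the probability that independent continuations of them to time $5r$ both lie outside $\mathcal D$ and end at the same vertex. We claim that
$$w(y,\omega)\,w(x,\omega')\ge\Pi(\omega,\omega').\tag{6}$$
Equality holds when $s=5r$. When $s<5r$, the left side is at least
$$\sum_{x',y'}\phi(x,x')\phi(y,y')\,w(y',\omega x')\,w(x',\omega'y'),$$
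because each cop may copy the step of the other robber. Backward induction proves (6).

*Step 6: exchanging the players.* Define a measure $\overline{\mathbb P}$ as follows. Give $(X,Y)=(x,y)$ the weight $\min(\rho(x,y),\rho(y,x))$. Then draw independently:

1. $R$ from its conditional law given $(X,Y)=(x,y)$;
2. $R'$ from the conditional law of $R$ given $(X,Y)=(y,x)$;
3. a bridge $Z$ from $x$ to $y$.

This measure has mass $1-o(1)$, and its marginal on $(R,Y,Z)$ is dominated by the original law. It is invariant under exchanging $X$ with $Y$ and $R$ with $R'$ while reversing $Z$.

Call an outcome *good* if $\lambda\ge1/(100n)$ and neither $(R,Z_1,\dots,Z_r)$ nor $(R',Z_{j-1},\dots,Z_r)$ lies in $\mathcal D$. By (4), its mirror image and (5), the good outcomes have mass at least $6/10-o(1)\ge1/2$. Let $\theta\in[0,1]$ be the conditional probability of a good outcome given $R$ and $R'$.

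By reversibility, independent walks from $X$ and $Y$ follow the two halves of a given bridge with probability $\lambda$ times the probability of that bridge. Hence $\Pi(R,R')\ge\theta/(100n)$. By symmetry and (6),
$$\mathbb Ew(Y,R)\ge\overline{\mathbb E}\,\frac{w(Y,R)+w(X,R')}2\ge\overline{\mathbb E}\sqrt{\Pi(R,R')}\ge\frac{\overline{\mathbb E}\,\theta}{10\sqrt n}\ge\frac1{20\sqrt n}.$$
Fixing a best outcome of the cop's coins gives the required raid. ∎

### 2.4. The game with several cops

**Theorem 2.10.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that, for every connected graph, every balanced robber and every $k\ge1$,*
$$\operatorname{capt}_k(u,v)\le d+7\sqrt{d\log n}+C_\varepsilon\left(\frac{\sqrt n}k+n^\varepsilon\right).$$

No mixing assumption is needed. If the robber survives for long, her occupation measure is nearly stationary, so Proposition 2.9 applies to it.

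*Proof.* Discarding cops, we may assume $k\le n^{1/2-\varepsilon}$. Let $L=\sum_{j\in J}5j/2$. By Theorem 2.7, we may also assume $k\ge L$ and $n\ge n_0(\varepsilon)$. Put $\kappa=\lfloor k/L\rfloor$.

The cops first move together until their gap is at most $\min J$. By Lemmas 2.4 and 2.6, this takes expected time at most $d-1+7\sqrt{d\log n}+O(n^{\varepsilon/2}\log^2n)$. We then restart the clock and condition on the robber's position.

For each $j\in J$ and $x\in V$, choose $\kappa$ many $j$-raids so as to maximize the probability $q_j(x)$ that one of them hits the walk started at $x$. For each $j\in J$ and each residue modulo $5j/2$, form a squad of $\kappa$ cops. At every time $s$ in its residue class, the squad starts the raids chosen for $X_s$. Until its first raid, it keeps its gap. Thus raids of every lag in $J$ begin at every time.

Let $\tau$ be the first time a raid ends in a hit, and let $\sigma=\min(\tau,t)$ with $t\ge1$. Define
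$$\nu(x)=\frac{\mathbb E\,|\{s<\sigma:X_s=x\}|}{\mathbb E\sigma}.$$
Then $\nu\phi-\nu$ is the difference between the laws of $X_\sigma$ and $X_0$, divided by $\mathbb E\sigma$. So either $\mathbb E\sigma<n^\varepsilon$, or Proposition 2.9 provides a lag $j$ for $\nu$.

In the second case, select $j$-raids one at a time, each time taking for $\mathcal D$ the set of trajectories already hit. Stop after $\kappa$ raids, or as soon as $\mathbb P_\nu(\mathcal D)>n^{-\varepsilon}$. The maximality of $q_j$ gives
$$\sum_x\nu(x)q_j(x)\ge\min\left(n^{-\varepsilon},\frac\kappa{20\sqrt n}\right)=\frac\kappa{20\sqrt n}.$$
By Lemma 2.5, the left side is at most $5j/(2\mathbb E\sigma)$. In both cases, $\mathbb E\sigma\le n^\varepsilon+50(\max J)\sqrt n/\kappa$. Letting $t\to\infty$ completes the proof. ∎

**Remark.** The upper bounds above are obtained by reaching gap $0$, which a cop can then keep. They therefore apply to the Drunk Defending Robber of [12], who is arrested with probability $p(x)>0$ when a cop joins her at $x$, after adding $1/\min_xp(x)$.

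### 2.5. The number of cops

As in [12], let the cops choose their starting vertices, and then let the robber choose hers. Let $c_{p,t}(G)$ be the least number of cops that ensure capture with probability at least $p$ in the next $t$ turns. Let $\gamma_a(G)$ be the least size of a set within distance $a$ of every vertex.

**Corollary 2.11.** *Fix $p\in(0,1)$ and $\varepsilon\in(0,1/2)$. There is a constant $C$ such that, for every connected graph, every balanced robber and $1\le t\le n$:*

1. *$c_{p,t}(G)\ge\gamma_{t+C\sqrt{t\log n}}(G)$;*
2. *$c_{p,t}(G)\le\lceil C\sqrt n/b\rceil\,\gamma_{t-b}(G)$ whenever $C(\sqrt{t\log n}+n^\varepsilon)\le b\le t$.*

In particular, if $t/\sqrt n\to\infty$, then $c_{p,t}$ lies between $\gamma_{(1+o(1))t}$ and $\gamma_{(1-o(1))t}$ for every fixed $p$.

*Proof.* With fewer cops than in the first claim, the robber can start at distance more than $t+C\sqrt{t\log n}$ from all of them. Capture then requires $M_t>C\sqrt{t\log n}$, which has probability less than $p$ for large $C$.

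For the second claim, place $\lceil C\sqrt n/b\rceil$ cops on each vertex of a set realizing $\gamma_{t-b}$. Some group starts at distance $d\le t-b$ from the robber and plays as in Theorem 2.10. For large $C$, the nonnegative variable $T-d+M_d$ has expectation at most $(1-p)b$. Markov's inequality gives $\mathbb P(T>t)\le1-p$. ∎

## 3. Worst cases of the Cop and Drunk Robber game

From now on the robber is drunk. We first show that both error terms above are needed.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/2)$. Let $n$ be large, $2\le d\le n/2$ and $1\le k\le n^{1/2-\varepsilon}$. The maximum of $\operatorname{capt}_k(u,v)$, over connected graphs with at most $n$ vertices and pairs at distance $d$, is*
$$d+\Theta_\varepsilon\left(\sqrt{d\log n}+\frac{\sqrt n}k\right).$$

*Proof.* The upper bound follows from Theorem 2.10, since $n^\varepsilon\le\sqrt n/k$. Subsection 3.1 gives the lower bound $d+\Omega(\sqrt n/k)$, which suffices when $d<n^\varepsilon$. When $d\ge n^\varepsilon$, we take the better of this and the bound $d+\Omega(\sqrt{d\log d})$ of Subsection 3.2. ∎

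The examples use two observations. By reversibility, $\max_x\mathbb P(X_s=x)/\pi(x)$ does not increase with $s$. Also, if $T\ge d-3$ outside an event $F$, Lemma 2.3 gives, for $a\ge0$,
$$\mathbb ET\ge d+a\,\mathbb P(T\ge d+a)-4\sqrt{d\log|V|}\;\mathbb P(F)-4.\tag{7}$$

### 3.1. Example: projective planes

Take a prime $q=\Theta(\sqrt n)$ with $2(q^2+q+1)\le n/2$, and the incidence graph of the projective plane of order $q$. At a point $o$, attach a path of length $d-2$ ending at $u$. Any two distinct vertices satisfy $|N[x]\cap N[y]|\le2$.

Start the robber at a uniformly random point other than $o$, so that $\mathbb P(X_s=x)\le\pi(x)/q^3$. Let $F$ be the event that she leaves the incidence graph during the first $n$ steps. She must then visit the neighbour of $o$ on the path, so $\mathbb P(F)\le3n/q^3=O(n^{-1/2})$.

Say that she is *threatened* at the end of a turn if she is within distance $1$ of a cop. She cannot be caught in a turn earlier than her first threat, and outside $F$ there is no threat before turn $d-3$. If she is in the incidence graph and not threatened, she is threatened one turn later with probability at most $2k/q$. For $a=\lfloor q/(8k)\rfloor$, it follows that
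$$\mathbb P(T<d+a)\le\mathbb P(F)+2k(a+3)/q\le1/2 .$$
By (7), some starting point $v$ has $\operatorname{capt}_k(u,v)\ge d+\Omega(\sqrt n/k)$.

On the incidence graph alone, $q$ cops cannot dominate all vertices, and the same count gives $c_{p,t}\ge pq/(2t)$. This graph has radius $3$, so the factor $\sqrt n/b$ in Corollary 2.11 has the right order when $b=t/2$.

### 3.2. Example: widening layers

We use a graph on which the walk drifts, in the manner of [14]. Let $d$ be large, let $\eta>0$ be a small constant, and put
$$K=8\lfloor(\log_2d)/20\rfloor,\qquad B=\lfloor\eta\sqrt{d/K}\rfloor,\qquad \ell=KB/8 .$$
Then $2^K=\Theta(d^{2/5})$ and $\ell=\Theta(\eta\sqrt{d\log d})$. Take layers $V_i$ for $\ell-d\le i\le8\ell$, of size $1$ when $i<0$ and $2^{\lfloor i/B\rfloor}$ when $i\ge0$. Join consecutive layers completely. There are $d+O(B2^K)\le2d$ vertices. Let $u\in V_{\ell-d}$ and $v\in V_\ell$.

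The robber's layer is a birth-and-death chain. For $i\ge0$, its vertex weights and conductances are $\Theta(4^{i/B})$. The resistance $\mathcal R_i$ from layer $i$ to the top layer is thus $O(B4^{-i/B})$, and it has exactly this order for $0\le i\le2\ell$. The standard network formulas [9, Chapter 2] give three estimates.

1. She reaches layer $0$ before the top with probability $\mathcal R_\ell/\mathcal R_0=o(1)$.
2. Before she reaches one of these two layers, her expected number of visits to layer $i$ is $O(4^{i/B}\mathcal R_i)=O(B)$. The expected time to reach one of them is therefore $O(KB^2)=O(\eta^2d)$.
3. An excursion from the top reaches layer $2\ell$ with probability $O(1/(4^K\mathcal R_{2\ell}))=O(d^{-3/5}/B)=o(1/d)$.

Outside an event $F$ of probability $O(\eta^2)+o(1)$, she reaches the top within $d/2$ steps without visiting layer $0$, and then stays above layer $2\ell$ for $2d$ steps. In turn $t$, the cops are in layers at most $\ell-d+t$. Hence $T>d+\ell$ outside $F$.

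In (7), the gain is $\Omega(\eta\sqrt{d\log d})$ and the loss is $(O(\eta^2)+o(1))\sqrt{d\log d}$. For small $\eta$, we obtain $\operatorname{capt}_k(u,v)\ge d+\Omega(\sqrt{d\log d})$ for every $k$.

### 3.3. The largest capture time

We now let $d$ vary and take $k=1$. The answer depends on whether the cop may wait. We therefore also treat the *restless* game, in which the cop must move to a neighbour in every turn and the robber moves uniformly on $N(x)$. We write $\operatorname{capt}$ for the value of either game.

In the restless game, let $\beta$ be the maximum of $\deg x+\deg y$ over the edges $xy$ such that neither $x$ nor $y$ lies in a triangle, with $\beta=0$ if there is no such edge. In the ordinary game, put $\beta=0$.

**Lemma 3.2.** *If every ball of radius $50\log n$ has at most $\Gamma$ vertices, then in both games*
$$\operatorname{capt}(u,v)\le d+7\sqrt{d\log n}+O(\sqrt\Gamma\log^2n)+\beta/2 .$$

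*Proof.* For the ordinary game, repeat the proof of Theorem 2.7 with this $\Gamma$.

In the restless game, say that the cop has lag $j$ if a walk of length exactly $j$ joins $C_s$ to $X_s$. Lemma 2.4 uses no waiting, and neither does trailing from lag $j$. Lemma 2.6 turns lag $j\ge2$ into lag $j-2$. The cop therefore reaches lag $0$ or $1$ within the stated time, without the last term.

At lag $1$, restart the clock. He trails until the first time $\sigma$ at which the robber has stepped onto him or he stands on a vertex of a triangle. She steps onto him from $X_t$ with probability $1/\deg X_t$, so $\mathbb E\sum_{t<\sigma}1/\deg X_t\le1$. For $t+2<\sigma$, neither $X_t$ nor $X_{t+1}$ lies in a triangle, and so
$$1/\deg X_t+1/\deg X_{t+1}\ge4/\beta .$$
Hence $\mathbb E\sigma\le\beta/2+2$. If he has reached a triangle, he walks around it, obtains lag $4$, and applies Lemma 2.6 twice. ∎

**Theorem 3.3.** *The maximum of $\operatorname{capt}(u,v)$ over all connected graphs of order $n$ and all starting positions is*
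$$n-\left(\frac3{\sqrt[3]4}+o(1)\right)n^{1/3}$$
*in the ordinary game, and $n-(3/2+o(1))n^{1/3}$ in the restless game.*

A nearly extremal graph is a long path with $m$ extra vertices. These shorten the path by $m$, but they can limit the robber's expected drift towards the cop to about $n/m^2$. We prove the upper bounds here and the lower bounds in Subsection 3.4.

Put $\Lambda=\lceil\sqrt n\log^3n\rceil$. By Lemma 2.3, $\mathbb P(M_n>\Lambda)=o(n^{-2})$.

*Proof of the upper bounds.* Let $Q$ be a shortest path from $u$ to $v$, and let $m_0=n-1-d$ be the number of vertices off $Q$. Every vertex has at most three neighbours on $Q$, and the two neighbourhoods defining $\beta$ are disjoint. Thus $\beta\le m_0+6$. If $m_0\ge\Lambda$, Lemma 3.2 with $\Gamma=n$ gives $\operatorname{capt}(u,v)\le n-\Lambda/3$ for large $n$, which suffices.

Assume $m_0<\Lambda$. Every ball of radius $a$ then has at most $2a+\Lambda$ vertices. Let $A$ be the ball of radius $\Lambda$ around $v$.

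*The strategy.* For some $t\in[d-3\Lambda,d-2\Lambda]$, only one vertex $u'$ is at distance $t$ from $u$. The cop walks to $u'$ in $t$ turns. If $X_t\in A$, then
$$t+\operatorname{dist}(u',X_t)=\operatorname{dist}(u,X_t)\qquad\text{and}\qquad\operatorname{dist}(u',X_t)\le4\Lambda .$$
He continues as in Lemma 3.2, with $\Gamma=O(\Lambda)$. The event $X_t\notin A$ contributes $o(1)$, so
$$\operatorname{capt}(u,v)\le\mathbb E\operatorname{dist}(u,X_t)+\beta/2+o(n^{1/3}).\tag{8}$$

*A potential.* Let $\psi$ be the voltage of the unit current from $u$ to $v$, defined by $\psi(v)=0$ and
$$\sum_{y\in N(x)}(\psi(y)-\psi(x))=\mathbf 1[x=v]-\mathbf 1[x=u].\tag{9}$$
We have $0\le\psi\le\psi(u)$ by the maximum principle. Summing (9) over a set $\{\psi\ge a\}$ shows that $\psi$ changes by at most $1$ along an edge. Summing over a component of such a set shows that the component contains $u$.

Let $z$ maximize $\operatorname{dist}(u,z)+\psi(z)$. The set $\{\psi\ge\psi(z)\}$ contains a path from $u$ to $z$. From that path, choose one vertex at each distance $0,\dots,\operatorname{dist}(u,z)$ from $u$. Add the $\lceil\psi(z)\rceil$ vertices of $Q$ at distance less than $\psi(z)$ from $v$. These are new, since their voltage is below $\psi(z)$.

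Call the resulting set $S$, and put $m=n-|S|$. Every vertex has at most six neighbours in $S$, and
$$\operatorname{dist}(u,x)+\psi(x)\le n-m-1\quad\text{for all }x.\tag{10}$$
Taking $x=v$ shows that $m\le m_0<\Lambda$.

Let $b=\max(\beta-12,0)$. The two neighbourhoods defining $\beta$ leave in $V\setminus S$ two disjoint independent sets of total size at least $b$. Hence $b\le m$, and $V\setminus S$ contains at most $m^2-b^2/2$ ordered adjacent pairs. Since $|A|\le3\Lambda$,
$$\pi(A)\le m^2-b^2/2+O(\Lambda).\tag{11}$$

*The drift.* For $2s<t$, put $g(x)=\phi^s(v,x)/\pi(x)$. Reversibility, followed by Cauchy–Schwarz over the pairs $x,y\in A$, gives
$$\frac{\phi^{2s}(v,v)+\phi^{2s+1}(v,v)}{\pi(v)}=\frac12\sum_{x,y}\pi(x)\phi(x,y)\big(g(x)+g(y)\big)^2\ge\frac{2\,\mathbb P(X_s,X_{s+1}\in A)^2}{\pi(A)} .$$
By (9), and because $t=(1-o(1))n$,
$$\mathbb E\psi(X_t)=\sum_{s<t}\left(\frac{\phi^s(v,v)}{\pi(v)}-\frac{\phi^s(v,u)}{\pi(u)}\right)\ge\frac{(1-o(1))n}{\pi(A)}-o(1).$$
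Combining this with (8), (10) and (11), we obtain
$$n-\operatorname{capt}(u,v)\ge m-\frac b2+\frac{(1-o(1))n}{m^2-b^2/2+O(\Lambda)}-o(n^{1/3}).$$

The term $O(\Lambda)$ can be absorbed into the error, since $\sqrt\Lambda=o(n^{1/3})$. In the ordinary game $b=0$, and $\min_{y>0}(y+n/y^2)=3(n/4)^{1/3}$. In the restless game we use $m^2-b^2/2\le2(m-b/2)^2$, which is equivalent to $(m-b)^2\ge0$, and $\min_{y>0}(y+n/(2y^2))=\frac32n^{1/3}$. ∎

### 3.4. Example: lollipops

Take a graph on $m$ vertices, called the *head*. At one of its vertices $o$, attach a path of length $e=n-m$ ending at $u$. Let $\xi(x)$ be the distance from $x$ to the head, so that $\phi\xi-\xi\le\mathbf 1_{\{o\}}/\pi(o)$.

A capture in turn $T\le e$ takes place at a vertex with $\xi\ge e-T$. Hence $\sigma=\min(T,e)$ satisfies $\sigma\ge e-1-\xi(X_\sigma)$. If the robber starts in the head, optional stopping gives
$$\mathbb E\min(T,e)\ge e-1-\sum_{s<e}\frac{\mathbb P(X_s=o)}{\pi(o)}.\tag{12}$$

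For the ordinary game, let the head be a clique with $m=\lfloor(2n)^{1/3}\rfloor$, and start the robber uniformly in it. Each term of the sum is at most $1/(m(m-1))$. Thus $\mathbb ET\ge n-(3/\sqrt[3]4+o(1))n^{1/3}$.

For the restless game, let the head be $K_{a,a}$ with $a=\lfloor n^{1/3}\rfloor$. Start the robber uniformly on the side at even distance from $u$. Each term of the sum is at most $1/a^2$, and every other term vanishes. So (12) gives
$$\mathbb E\min(T,e)\ge n-2a-1-n/(2a^2).$$

Consider the event that $M_n\le\Lambda$ and that she is outside the head at some time in $[e-2\Lambda,e+\Lambda]$. It requires her to be on one of the first $\Lambda$ vertices of the path at the start of this interval, or on the first of them during it. Its probability is therefore $O(\Lambda/a^2)=o(1)$. So, with probability $1-o(1)$, she is not caught before turn $e$ and stays in the head throughout the interval.

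By parity, she can only be caught by stepping onto the cop. From a vertex of the head, this has probability at most $1/a$. Hence $\mathbb P(T>e+i)\ge(1-1/a)^{i+1}-o(1)$, uniformly for $0\le i<\Lambda$. Summing over $i\le Ca$ and letting the constant $C$ grow gives $\mathbb E\max(T-e,0)\ge(1-o(1))a$. Altogether, $\mathbb ET\ge n-(3/2+o(1))n^{1/3}$.

In both games some starting vertex does at least as well as the average. This completes the proof of Theorem 3.3. ∎

## 4. Conclusion

Against a drunk robber, the expected capture time splits into three parts. The cops pay the initial distance $d$. They may lose about $\sqrt{d\log n}$ turns to the robber's drift, however many they are. The final chase takes about $\sqrt n$ turns in the worst case, and it can be shared, up to a constant factor, among as many as $n^{1/2-\varepsilon}$ cops. For this robber, these results give the tight bound sought in [12] and relate the number of searchers to distance domination.

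Our constants depend on $\varepsilon$, and we have not determined the worst case when $k=n^{1/2-o(1)}$. It would be interesting to know whether $d+O(\sqrt{d\log n}+\log n+\sqrt n/k)$ turns suffice for all $k$. Step 3 of Proposition 2.9 needs the set already covered to be polynomially small, so this would require another argument.
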